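# Meta-Learning without an Outer Loop: Sequential Fine-Tuning Sorts the Spectrum of a Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Reptile learns an initialization by training on a task and then moving part of the way toward the result. In the analysis of Saunshi, Zhang, Khodak and Arora for two-layer linear networks, this interpolation is what makes the representation improve from task to task. We ask what happens without it, when the network is simply trained to convergence on one task after another. The network then computes the latest task exactly, and a conservation law fixes the spectrum of its first layer up to a rank-one term. We prove that it meta-learns anyway, by *sorting*: if the tasks span a $k$-dimensional subspace of $\mathbb R^d$, the $k$ largest singular values of a generic initialization migrate onto that subspace. We also give one full-width random initialization, independent of $k$, from which $\mathrm{poly}(k)\log d$ tasks reduce the new task sample complexity from $\Omega(d)$ to $O(k)$. A lower bound shows that the initial spectrum limits what can be learned. For squared singular values $j^{-\gamma}$, the limiting sample complexity is $\Theta(k^\gamma d^{1-\gamma})$ if $\gamma<1$ and $\Theta(k)$ if $\gamma>1$.

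## 1 Introduction

In meta-learning, experience on training tasks is meant to lower the number of samples needed for a related new task. Gradient-based methods pursue this with two loops. An inner loop trains on one task, and an outer loop decides how much of that training to keep. In Reptile [Nichol et al., 2018] the outer update is $\theta\leftarrow(1-\tau)\theta+\tau\bar\theta$, where $\bar\theta$ is the output of the inner loop.

Saunshi et al. [2020] proved that Reptile with a small $\tau$ teaches a two-layer linear network the direction shared by two regression tasks $\pm w_*$. A new task then needs $O(1)$ samples, against $\Omega(d)$ for any initialization of the convex model. Their proof tracks the imbalance between the two layers, which the inner loop conserves and the interpolation increases. At $\tau=1$ the imbalance is constant, and their first layer stops changing after one task.

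The case $\tau=1$ is ordinary sequential fine-tuning, with no averaging, replay, regularizer or task-specific head. Can it meta-learn? We show that it can, by a mechanism that is absent at the initialization $\kappa I_d$ used in that work. We keep their network, their inner loop and their test-time learner, and we allow a task subspace of any dimension $k$. Our results are as follows.

- **A lower bound from the initial spectrum.** For $k\ge2$, no sequence of tasks brings the sample complexity below $\Omega(d)$ when the first layer starts at $\kappa I_d$. The general bound depends only on the initial singular values (Theorem 4.1).
- **A sorting theorem.** From a generic first layer of any scale, the $k$ leading right singular vectors converge almost surely to the task subspace. Its complement is left with exactly the $d-k$ smallest initial singular values (Theorem 5.1).
- **A finite-time guarantee.** A randomly oriented first layer with a staircase spectrum reaches sample complexity $O(k)$ after $\mathrm{poly}(k)\log d$ tasks. The learner does not know $k$, and the tasks may be dependent and anisotropic (Theorem 5.2, Corollary 5.3).
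- **Matching bounds.** For power-law spectra, the upper and lower bounds agree up to constants on both sides of a transition at exponent one (Corollary 7.1).

**Paper organization.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 state the lower and upper bounds, and Section 6 explains the ideas behind the latter. Section 7 compares the two. Complete proofs are in the appendix.

## 2 Related Work

The guarantees of Saunshi et al. [2020] are for $k=1$ and $\mathrm{poly}(d)$ tasks. Later work handles larger $k$ for other outer loops. Collins et al. [2022a] analyze MAML and ANIL with hidden width exactly $k$. Yüksel et al. [2024] allow larger widths for first-order ANIL, with isotropic tasks and infinitely many of them per update. Ding et al. [2026] give finite-sample guarantees for a first-order method that trains on all tasks jointly.

The result closest to ours is that of Collins et al. [2022b], who show that FedAvg recovers a shared subspace from population losses. They assume width $k$, a nearly orthonormal first layer up to scale, and small local steps averaged over many tasks in each round. Their bound on the number of rounds is inverse polynomial in the initial overlap with the subspace, and so is polynomial in $d$ from a random start. We use one task at a time, at full width and with unknown $k$, and the overlap enters only through its logarithm. Both Collins et al. [2022b] and Yüksel et al. [2024] exploit the shrinking of the first layer outside the task subspace, and so do we. In our setting that part cannot shrink to zero, and the main problem is to determine where it stops.

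Lifelong representation learning has guarantees for algorithms designed to retain features [Balcan et al., 2015; Cao et al., 2022]. Unmodified sequential training has been analyzed mainly for what it forgets [Evron et al., 2022], although Goudar et al. [2023] observed learning-to-learn in simulations of sequentially trained recurrent networks.

The conservation law we use is classical [Saxe et al., 2014; Arora et al., 2018; Du et al., 2018], and Kunin et al. [2024] study its effect on feature learning within one task. Flows that preserve a spectrum and sort it go back at least to Brockett [1991]. Our potential is modeled on the determinant potential of Zhang and Balzano [2016] for subspace tracking. Our use of an indefinite quadratic form to detect instability is in the spirit of Wojtkowski [1985].

## 3 Meta-Learning Setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[k]$ for $\{1,\dots,k\}$. A scalar added to a matrix stands for that multiple of the identity. For symmetric $B$, let $\#_B(\lambda)$ be the number of eigenvalues strictly below $\lambda$. The letter $K$ denotes a large absolute constant whose value may change between occurrences.

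### 3.2 Task distribution and excess risk

Fix an unknown subspace $U\subset\mathbb R^d$ of dimension $k<d$. Let $P$ be the orthogonal projector onto $U$, and let $Q=I-P$. A task is a vector $v\in U$ with $\|v\|\le1$. Its data are $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(v^\top x,1)$.

The network is $x\mapsto w^\top Ax$, with $A\in\mathbb R^{d\times d}$ and $w\in\mathbb R^d$. Its excess risk on task $v$ is $\|A^\top w-v\|^2$. As in Saunshi et al. [2020], a new task with $n$ samples $(X,y)$ is solved by ridge regression on the second layer:
$$\hat w=\arg\min_w\ \tfrac1n\|XA^\top w-y\|^2+\lambda\|w\|^2 .$$
Given a distribution of new tasks, the **sample complexity** $n_\epsilon(A)$ is the least $n$ for which some $\lambda>0$ gives $\mathbb E\|A^\top\hat w-v\|^2\le\epsilon$.

### 3.3 Sequential fine-tuning

Start from an invertible $A_0$ and $w_0=0$. Given the task $v_{t+1}$, run gradient flow on its population loss,
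$$\dot A=wg^\top,\qquad \dot w=Ag,\qquad g=v_{t+1}-A^\top w, \tag{1}$$
from $(A_t,w_t)$, and call the limit $(A_{t+1},w_{t+1})$. This is the Reptile procedure of Saunshi et al. with $\tau=1$.

Let $c_1\ge\dots\ge c_d>0$ be the squared singular values of $A_0$. We assume $c_1\le1$. For statements about the limiting dynamics this costs no generality, because the substitution $(A,w,v)\mapsto(aA,aw,a^2v)$ only rescales time in (1).

### 3.4 Meta-learning a subspace

Put $v_0=0$. For $\alpha\in(0,1]$, call the training tasks **$\alpha$-diverse** if, conditionally on $A_0,v_1,\dots,v_t$,
$$\Pr\big[\,|u^\top(v_{t+1}-v_t)|\ge\alpha\,\big]\ge\tfrac12\qquad\text{for every unit vector }u\in U .$$
Independent uniform draws from the unit sphere or the unit ball of $U$ are $\Omega(k^{-1/2})$-diverse. Uniform draws from $\{\pm w_*\}$ with $\|w_*\|=1$ are $1$-diverse.

Let $\Pi_N$ project onto the $N$ leading right singular vectors of $A$, with ties broken arbitrarily. We measure how much of $U$ these vectors miss by
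$$\mathrm{err}_N(A)=\|(I-\Pi_N)P\|_F^2 .$$

## 4 Sequential Fine-Tuning Lower Bound

**Theorem 4.1.** *Let $k\ge2$ and $\epsilon<1/16$, and let new tasks be uniform on the unit sphere or the unit ball of $U$. For every sequence of training tasks and every $T$,*
$$n_\epsilon(A_T)\ \ge\ \max_{k\le r\le d}\ \frac{(r-2)\,c_r}{3\,c_{\lfloor k/2\rfloor}} .$$

**Remark.** For $A_0=\kappa I_d$ the bound is $(d-2)/3$, however small $\kappa$ is. By the Marchenko–Pastur law it is also $\Omega(d)$, with high probability, for a matrix of i.i.d. centered Gaussian entries. Sequential fine-tuning therefore needs an uneven initial spectrum. The next section shows that the spectrum need not be aligned with the tasks.

## 5 Sequential Fine-Tuning Upper Bounds

### 5.1 The limiting representation

**Theorem 5.1.** *Suppose that $c_1>\dots>c_d$ and that none of the $k$ leading right singular vectors of $A_0$ is orthogonal to $U$. Let the tasks be i.i.d. from a distribution that has a density on $U$ and whose support contains a neighborhood of $0$ in $U$. Then almost surely, as $T\to\infty$,*

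1. *$\mathrm{err}_k(A_T)\to0$, and*
2. *the squared singular values of $A_T|_{U^\perp}$ decrease to $c_{k+1},\dots,c_d$.*

The condition on the singular vectors is necessary. A right singular vector of $A_0$ that lies in $U^\perp$ is never changed by (1).

### 5.2 The number of training tasks

If a singular value of $A_0$ is repeated at least $k$ times, we obtain an explicit rate under much weaker assumptions on the tasks.

**Theorem 5.2.** *Suppose $c:=c_N>c_{N+1}$, and let $\Delta=c_N-c_{N+1}$. Let $\Pi$ project onto the eigenspace of $A_0^\top A_0$ for the eigenvalue $c$, and assume*
$$\sigma:=\min_{u\in U,\ \|u\|=1}\|\Pi u\|>0 .$$
*Let the tasks be $\alpha$-diverse, and put $\theta=\alpha^5\Delta^3/c$. With probability at least $1-\delta$,*
$$\mathrm{err}_N(A_T)\le\frac{Kck^2}{\Delta\,\theta\,T}\qquad\text{for all }\ T\ge\frac{Kk}{\theta}\log\frac2{\Delta\sigma}+K\log\frac2\delta .$$

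For $k=1$ no repetition is needed, so the theorem covers the instance $\pm w_*$ with a generic first layer. For larger $k$, a single initialization can contain repetitions of all sizes. Define the **staircase initialization** with exponent $\gamma\ge2$ by
$$A_0=\mathrm{diag}(\sqrt{c_1},\dots,\sqrt{c_d})\,O,\qquad c_j=2^{-\gamma\lfloor\log_2j\rfloor},$$
where $O$ is a uniformly random orthogonal matrix. For $\gamma=2$ the singular values are $1,\frac12,\frac12,\frac14,\frac14,\frac14,\frac14,\dots$

**Corollary 5.3.** *Use the staircase initialization and $\alpha$-diverse tasks, and let $\epsilon,\delta\in(0,1)$. There is a constant $K_\gamma$, depending only on $\gamma$, such that with probability at least $1-\delta$,*
$$n_\epsilon(A_T)\le K_\gamma\,\frac{k}{\epsilon^{1+1/\gamma}}\qquad\text{for all }\ T\ge K_\gamma\,\frac{k^{2\gamma+2}}{\alpha^5}\Big(\log\frac d\delta+\frac1\epsilon\Big).$$
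*This holds for every distribution of new tasks in the unit ball of $U$.*

The gain comes from training. Before training, for new tasks uniform on the unit sphere of $U$, the excess risk averaged over $O$ is at least $1-2n/d$ for every $\lambda$ (Appendix E.1).

## 6 Proof Sketch

### 6.1 Why the inner trajectory matters

Write $\beta=A^\top w$ for the predictor, $G=A^\top A$, and $S=QGQ$, regarded as an operator on $U^\perp$. Along (1),
$$AA^\top-ww^\top\ \text{is constant},\qquad \dot S=-2(Q\beta)(Q\beta)^\top .$$
The predictor begins and ends each task inside $U$. In between it follows a curve that generally leaves $U$, unless $U$ is invariant under $G$. Each excursion permanently shrinks the first layer on $U^\perp$. The conservation law forces the lost weight to reappear on $U$. At $\kappa I_d$ every subspace is invariant, so there are no excursions.

### 6.2 Finite-time sketch

**Step 1.** Between tasks, $S$ has at most as many eigenvalues below any threshold as $A_0A_0^\top$ has. The assumption $\sigma>0$ makes the two counts equal at the threshold $c$. They remain equal because $S$ decreases.

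**Step 2.** We pair the eigenvalues $\mu_i$ of $S$ below $c$ with the eigenvalues $\nu_i$ of $A_0A_0^\top$ below $c$. The potential $\Phi=\sum_i\log\frac{c-\nu_i}{c-\mu_i}$ is nonincreasing and controls $\mathrm{err}_N$. Its initial value is logarithmic in $1/\sigma$.

**Step 3.** A diverse task lowers $\Phi$ by an amount governed by a weighted norm of $QGP$. A Schur complement argument shows that this norm can be small only if $\Phi$ is small. Neither estimate involves $d$.

### 6.3 Sorting sketch

Since $S$ converges, the excursions die out, and $U$ captures some $k$ of the initial singular values. It remains to exclude the wrong choices. Suppose a hidden direction with a large singular value is left out. Its overlap with $U$ obeys an exact linear equation, and monotonicity of $S$ forces a certain quadratic form of the normalized overlap to be asymptotically nonnegative. We construct finite cycles of tasks that make this form negative. Approximations to these cycles occur infinitely often, which gives a contradiction.

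## 7 Tightness of the Bounds

For power-law spectra, sorting achieves the lower bound of Section 4.

**Corollary 7.1.** *Let $2\le k<d$ and $\epsilon<1/16$. Let $A_0=\mathrm{diag}(j^{-\gamma/2})_{j\le d}\,O$ with $O$ uniformly random orthogonal, and let all tasks be independent and uniform on the unit ball of $U$. Almost surely, for all sufficiently large $T$,*
$$n_\epsilon(A_T)=\begin{cases}\Theta(k^\gamma d^{1-\gamma})&\text{if }0<\gamma<1,\\ \Theta(k)&\text{if }\gamma>1,\end{cases}$$
*with constants depending only on $\gamma$ and $\epsilon$.*

Theorem 4.1 applies to all task sequences. Hence no curriculum improves on the limit reached by random tasks by more than a constant factor.

## 8 Conclusions and Future Work

A linear network trained on one task after another can learn the subspace those tasks share. The interpolation analyzed by Saunshi et al. creates a large singular value in the task direction. Sequential fine-tuning moves existing large singular values there. Several questions remain.

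- Like Saunshi et al., we train by gradient flow on population losses. Finite samples break the monotonicity of $S$, and finite steps break the conservation law.
- Theorem 5.1 does not bound the time spent near a wrong assignment of singular values. Our explicit bounds for $k\ge2$ need repeated singular values, and their exponents in $k$ are not optimized.
- We do not analyze $\tau<1$ with an uneven initial spectrum, where both mechanisms act together.

## A Appendix Overview

Appendix B analyzes a single task. Appendix C proves Theorem 5.2, and Appendix D proves Theorem 5.1. Appendix E converts spectral information into risk bounds and proves Theorem 4.1 and the two corollaries.

Throughout, $t$ counts tasks and $s$ is the time in (1). We use
$$C=A_0A_0^\top,\qquad\beta=A^\top w,\qquad G=A^\top A,\qquad S=QGQ|_{U^\perp},\qquad Z=QGP .$$
Operators on a subspace are extended by zero when applied to vectors in $\mathbb R^d$. A **rest state** is a pair $(A,w)$ with $AA^\top-ww^\top=C$, $\beta\in U$ and $\|\beta\|\le1$.

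## B Dynamics of a Single Task

**Lemma B.1.** *Run (1) from a rest state on a task $v$. Then $AA^\top-ww^\top=C$ throughout, and*
$$\dot\beta=(G+\|w\|^2)g,\qquad \dot G=\beta g^\top+g\beta^\top,\qquad \dot S=-2(Q\beta)(Q\beta)^\top. \tag{2}$$
*Moreover, $\|g(s)\|\le\|g(0)\|e^{-c_ds}$ and $\|w\|^2\le\|\beta\|\le3$. The decreasingly ordered eigenvalues of $G$ satisfy*
$$\lambda_i(G)\ge c_i,\qquad \lambda_{i+1}(G)\le c_i,\qquad\lambda_1(G)\le1+\|w\|^2. \tag{3}$$
*The flow converges to a rest state with $\beta=v$. The set of rest states is compact.*

*Proof.* The derivatives of $AA^\top$ and $ww^\top$ both equal $wg^\top A^\top+Agw^\top$. The first two identities in (2) follow by differentiation, and the third uses $Qg=-Q\beta$.

The matrix $G$ has the same spectrum as $C+ww^\top$, so (3) is rank-one interlacing. In particular $G\succeq c_d$. Since $\dot g=-\dot\beta$, this gives the decay of $g$. Hence $\|g\|\le2$ and $\|\beta\|\le3$. Also
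$$\|\beta\|^2=w^\top Cw+\|w\|^4\ge\|w\|^4 .$$
Thus $(A,w)$ is bounded and has integrable derivative, so it converges. The same inequality shows that the closed set of rest states is bounded. ∎

The next lemma accounts exactly for the rank-one term. For $\lambda>0$ define
$$H(\lambda)=G-\frac{\beta\beta^\top}{\lambda+\|w\|^2}=\lambda A^\top(\lambda+ww^\top)^{-1}A. \tag{4}$$
At a rest state, $H(\lambda)$ differs from $G$ only in the $U\times U$ block.

**Lemma B.2.** *At a rest state, for every $\lambda>0$,*
$$\#_{H(\lambda)}(\lambda)=\#_C(\lambda),\qquad 0\le\#_C(\lambda)-\#_S(\lambda)\le k .$$

*Proof.* Let $L=\lambda+ww^\top$. The matrix $H(\lambda)/\lambda-I$ has the same spectrum as
$$L^{-1/2}AA^\top L^{-1/2}-I=L^{-1/2}(C-\lambda)L^{-1/2}.$$
The first claim follows from Sylvester's law of inertia. The second follows because $S$ is the compression of $H(\lambda)$ to a subspace of codimension $k$. ∎

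We now bound the excursion from below. The constant does not depend on the weight $W$.

**Lemma B.3.** *Fix a rest state and an operator $W\succeq0$ on $U^\perp$ that commutes with $S$. Put $\tilde Z=W^{1/2}Z$. Suppose the next task $v$ satisfies $\|\tilde Z(v-\beta)\|\ge\alpha\|\tilde Z\|$. If $S'$ is the value of $S$ after this task, then*
$$\mathrm{tr}\,W(S-S')\ge\alpha^5\|\tilde Z\|^2/K .$$

*Proof.* In this proof $S$ and $\tilde Z$ keep their initial values. Let $b(s)=W^{1/2}Q\beta(s)$. Then $b(0)=0$ and $W^{1/2}Qg=-b$. By (2),
$$\mathrm{tr}\,W(S-S')=2\int_0^\infty\|b\|^2\,ds$$
and
$$W^{1/2}QG(s)=W^{1/2}QG(0)+\int_0^sb\,(g-\beta)^\top ds' .$$
Since $W$ commutes with $S$, we have $W^{1/2}QG(0)g=\tilde Zg-Sb$. Therefore
$$\dot b=\tilde Zg-(S+\|w\|^2)b+\Big(\int_0^sb\,(g-\beta)^\top ds'\Big)g .$$

By Lemma B.1, the norms of $S,w,g,\dot g$ and $\beta$ are bounded by absolute constants. Grönwall's inequality gives $\|b(s)\|\le Ks\|\tilde Z\|$ for $s\le1$. Substituting this into the last display gives $\|\dot b(s)-\tilde Zg(0)\|\le Ks\|\tilde Z\|$. Hence $\|b(s)\|\ge\frac12\alpha s\|\tilde Z\|$ for $s\le\alpha/K$. Integrating the square proves the claim. ∎

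For $\alpha$-diverse tasks, the hypothesis on $v$ holds with conditional probability at least $1/2$. To see this, apply the definition to a leading right singular vector $u\in U$ of $\tilde Z$.

## C Finite-Time Proofs

We use the notation of Theorem 5.2. Let $m=d-N=\#_C(c)$, and let $\nu_1\le\dots\le\nu_m$ be the eigenvalues of $C$ below $c$. Call a rest state **admissible** if $\#_S(c)=m$.

At an admissible state, let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $S$ below $c$, and let $Y\subset U^\perp$ be the span of their eigenvectors. Write $S_Y=S|_Y$. Lemma B.2 gives $\mu_i\ge\nu_i$. Define
$$\Phi=\sum_{i=1}^m\log\frac{c-\nu_i}{c-\mu_i}=\int_0^c\frac{\#_C(\lambda)-\#_S(\lambda)}{c-\lambda}\,d\lambda. \tag{5}$$
Since $S$ decreases and $\#_S(c)\le m$ always holds, admissibility persists from task to task and $\Phi$ never increases.

### C.1 Properties of the potential

**Lemma C.1.** *The initial state is admissible, and $\Phi_0\le k\log\frac{2}{\Delta\sigma^2}$.*

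*Proof.* The restriction of $P$ to the range of $\Pi$ maps onto $U$ and has a linear right inverse $R$ of norm $1/\sigma$. Let $x$ lie in the span of the $m$ lowest eigenvectors of $G_0$, and put $y=x-RPx\in U^\perp$. The vector $RPx$ is orthogonal to $x$ and lies in the kernel of $c-G_0$. So $x\mapsto y$ is injective, $\|y\|^2\le2\|x\|^2/\sigma^2$, and
$$y^\top(c-G_0)y=x^\top(c-G_0)x\ge\Delta\|x\|^2\ge\tfrac12\Delta\sigma^2\|y\|^2 .$$
By the min-max principle, $S_0$ has $m$ eigenvalues that are at most $c-\Delta\sigma^2/2$. The numerator in (5) is at most $k$ and vanishes for $\lambda>\mu_m$. Hence $\Phi_0\le k\log\frac{c}{c-\mu_m}$, and the claim follows from $c\le1$. ∎

**Lemma C.2.** *At an admissible state, $\mathrm{err}_N(A)\le c\,\Phi/\Delta$.*

*Proof.* Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $G$, in decreasing order of eigenvalue. Let $x_i$ be the squared norm of the projection of $u_i$ onto $Y$. Since $\sum_ix_i=m$, we have $\sum_{i\le N}x_i=\sum_{i>N}(1-x_i)$. By (3),
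$$\sum_{i=1}^m(\mu_i-\nu_i)=\sum_{i=1}^d\lambda_i(G)x_i-\sum_{i>N}c_i\ \ge\ \sum_{i\le N}c_ix_i-\sum_{i>N}c_i(1-x_i)\ \ge\ \Delta\sum_{i>N}(1-x_i).$$
Because $U\perp Y$, we have $1-x_i\ge\|Pu_i\|^2$. So the right side is at least $\Delta\,\mathrm{err}_N(A)$. The left side is at most $c\,\Phi$ by (5). ∎

Let $W$ equal $(c-S_Y)^{-1}$ on $Y$ and zero on its complement, and put $\rho=\|W^{1/2}Z\|^2$.

**Lemma C.3.** *At an admissible state,*
$$\rho\ge\frac{\Delta^3}{512\,c}\,\min\{1,\Phi/k\}^2 .$$

*Proof.* It suffices to show that $\Phi\le8k\eta/\Delta$ whenever $0<\eta\le\Delta/4$ and $\eta^2\ge8c\rho/\Delta$. Indeed, this implies $\sqrt{8c\rho/\Delta}\ge\frac\Delta8\min\{1,\Phi/k\}$. Fix such an $\eta$. Since $\Delta\le c$, we have $\rho\le c\Delta/10$.

**Step 1: the block complementary to $Y$.** Let $V$ be the orthogonal complement of $Y$ in $\mathbb R^d$. With respect to $Y\oplus V$,
$$H(\lambda)=\begin{pmatrix}S_Y&Z_Y\\Z_Y^\top&H_V(\lambda)\end{pmatrix},$$
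where $Z_Y$ is $Z$ followed by projection onto $Y$. Here we used that $Y$ is $S$-invariant and $\beta\in U$. The block $Z_Y$ has rank at most $k$, and $\|Z_Y\|^2\le c\rho$.

By Lemma B.2, $H(c)-c$ has exactly $m$ negative eigenvalues. Its block $S_Y-c$ already has $m$. The Schur complement $H_V(c)-c+Z_Y^\top WZ_Y$ is therefore positive semidefinite, which gives $H_V(c)\succeq c-\rho$.

Let $0<\lambda\le c-\Delta/2$. By (4) and $\|w\|\le1$,
$$\frac{H(\lambda)}\lambda\succeq\frac{c+\|w\|^2}{\lambda+\|w\|^2}\cdot\frac{H(c)}c\succeq\Big(1+\frac\Delta4\Big)\frac{H(c)}c .$$
Consequently
$$H_V(\lambda)-\lambda\succeq\lambda\Big[\Big(1+\frac\Delta4\Big)\Big(1-\frac\Delta{10}\Big)-1\Big]\succeq\frac{\lambda\Delta}8. \tag{6}$$

**Step 2: counting eigenvalues.** Put $\tilde S=S_Y-\frac8{\eta\Delta}Z_YZ_Y^\top$. The subtracted matrix has norm at most $\eta$ and trace at most $k\eta$.

Let $\eta\le\lambda\le c-\Delta/2$. By (6), the $V$ block of $H(\lambda)-\lambda$ is positive definite, and its Schur complement dominates $\tilde S-\lambda$. Lemma B.2 then gives
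$$\#_C(\lambda)\le\#_{\tilde S}(\lambda). \tag{7}$$
At $\lambda=c-\Delta/2$, this says that all $m$ eigenvalues of $\tilde S$ lie below $c-\Delta/2$. So (7) holds on all of $[\eta,c]$, and $\mu_m\le c-\Delta/2+\eta\le c-\Delta/4$.

Using Lemma B.2 on $(0,\eta)$ and (7) on $[\eta,c]$,
$$\int_0^c(\#_C-\#_S)\,d\lambda\le k\eta+\int_{\mathbb R}(\#_{\tilde S}-\#_{S_Y})\,d\lambda=k\eta+\mathrm{tr}(S_Y-\tilde S)\le2k\eta .$$
Wherever the numerator in (5) is nonzero, the denominator is at least $\Delta/4$. Hence $\Phi\le8k\eta/\Delta$. ∎

### C.2 Proof of Theorem 5.2

Consider one task, and let primes denote values after it. By Cauchy interlacing, $\prod_i(c-\mu_i')$ is at least the determinant of the compression of $c-S'$ to $Y$. Thus
$$\Phi-\Phi'\ge\log\det\big(I+W^{1/2}(S-S')W^{1/2}\big)\ge\log\big(1+\mathrm{tr}\,W(S-S')\big).$$
Call the task *useful* if it satisfies the hypothesis of Lemma B.3 for the current $W$. Since $\theta\le1$, Lemmas B.3 and C.3 show that a useful task gives
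$$\Phi-\Phi'\ge\theta_0\min\{1,\Phi/k\}^2,\qquad\text{where }\theta_0=\theta/K .$$
After $\lceil\Phi_0/\theta_0\rceil$ useful tasks we have $\Phi\le k$. From then on, each useful task increases $1/\Phi$ by at least $\theta_0/k^2$, unless $\Phi$ is already zero.

Each task is useful with conditional probability at least $1/2$. By Azuma's inequality and a union bound, with probability at least $1-\delta$ there are at least $T/4$ useful tasks among the first $T$, simultaneously for all $T\ge K\log(2/\delta)$. If also $T\ge8\lceil\Phi_0/\theta_0\rceil$, then $\Phi_T\le8k^2/(\theta_0T)$. Lemmas C.1 and C.2 finish the proof. ∎

## D Sorting Proofs

In this appendix the $c_i$ are distinct, and $h_1,\dots,h_d$ are corresponding unit eigenvectors of $C$. Constants in $O(\cdot)$ may depend on $C$.

### D.1 The overlap of one hidden direction

Fix $j$ and put $c=c_j$. Let $a=A^\top h_j$, $p=Pa$ and $\omega=h_j^\top w$. From $AA^\top=C+ww^\top$ we get
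$$Ga=ca+\omega\beta,\qquad\beta^\top a=(c+\|w\|^2)\,\omega. \tag{8}$$
During a task $v$ that starts at a rest state, it follows that
$$\dot p=\omega Pg,\qquad\dot\omega=p^\top v-(c+\|w\|^2)\,\omega,\qquad\omega(0)=\frac{p(0)^\top\beta(0)}{c+\|w(0)\|^2}. \tag{9}$$
Given the trajectory of (1), this system is linear and makes sense for an arbitrary $p(0)\in U$. For a rest state $M$ and any $v\in U$, let $\mathcal T(M,v)$ be the linear map $p(0)\mapsto p(\infty)$.

**Lemma D.1.** *The map $\mathcal T(M,v)$ is well defined, jointly continuous, and real-analytic in $v$. It is the identity when $v=\beta$.*

*Proof.* The decay $\|g(s)\|\le\|g(0)\|e^{-c_ds}$ holds for every $v\in U$. The equation for $\omega$ is damped at rate at least $c$, so $|\omega(s)|=O(\sup_{s'\le s}\|p(s')\|)$ for bounded $v$. By Grönwall's inequality, $p$ is bounded and converges exponentially fast, uniformly for $(M,v)$ in compact sets. This gives existence and continuity.

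For analyticity, let $v$ range over a small complex neighborhood of a real point, reading $\|w\|^2$ as $w^\top w$. Solutions at finite times are holomorphic in $v$. After a sufficiently long fixed time, and for a sufficiently small neighborhood, $(A,w)$ is close to the real limit and $g$ is as small as we wish. Near that limit, the Hermitian part of $A^\top A+w^\top w$ is at least $c_d/2$, and $\mathrm{Re}(c+w^\top w)\ge c/2$. So $g$ keeps decaying exponentially, the solution stays in that region, and the preceding estimates apply. A uniform limit of holomorphic functions is holomorphic.

Finally, $v=\beta$ gives $g\equiv0$, so $p$ is constant. ∎

For a rest state $M$ and $p\in U$, define
$$q_M(p)=p^\top(H(c)-c)\,p .$$
For $I\subset[d]$ with $|I|=k$, let $\mathcal B_I$ be the compact set of rest states satisfying
$$AU=\mathrm{span}\{h_i:i\in I\},\qquad AU^\perp=\mathrm{span}\{h_i:i\notin I\}.$$
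At such a state $w\in AU$, because $\beta\in U$. The flow (1) for a task in $U$ then changes only the block $A:U\to AU$ and the vector $w\in AU$. Hence $\mathcal B_I$ is preserved.

**Lemma D.2.** *Suppose that $j\notin I$ and that some $i\in I$ has $c_i<c$. Let $M\in\mathcal B_I$ and let $p\in U$ be a unit vector. Within any neighborhood of $0$ in $U$ there is a finite sequence of tasks that takes $(M,p)$, under (1) and $\mathcal T$, to a pair $(M',p')$ with $q_{M'}(p')<0$.*

*Proof.* **Step 1: reach $w=0$ with $p\ne0$.** The analytic function $v\mapsto\mathcal T(M,v)p$ is nonzero at $v=\beta$, so it is nonzero at arbitrarily small $v$. Use such a task, followed by the task $0$. By uniform continuity and the last claim of Lemma D.1, the second map is close to the identity, and hence invertible, when $v$ is small enough. We may therefore assume $w=0$, and rescale $p$ to unit length.

Whenever $w=0$, the vectors $e_l=A^\top h_l/\sqrt{c_l}$ with $l\in I$ form an orthonormal basis of $U$, and $Ae_l=\sqrt{c_l}\,h_l$. In this basis,
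$$q_M(p)=\sum_{l\in I}(c_l-c)\,p_l^2. \tag{10}$$

**Step 2: the effect of small tasks.** Consider a sequence of at most four tasks of the form $\eta x$, starting from $x=0$, in which each step changes $x$ by some $\pm e_l$. Let $\eta\to0$. Throughout the sequence, $\beta$, $w$, $\omega$ and $\int\|g\|\,ds$ are $O(\eta)$. So $A$ and $p$ change by $O(\eta^2)$.

On a step from $\eta x$ to $\eta x'$ with $\zeta=x'-x=\pm e_l$, equations (2) and (9) give
$$g(s)=\eta\,\zeta e^{-c_ls}+O(\eta^3),\qquad\omega(s)=\frac\eta c\,p^\top(x'-\zeta e^{-cs})+O(\eta^3).$$
Both errors are uniform in $s$, and the error in $g$ is also $O(\eta^3)$ in $L^1(0,\infty)$. The change in $p$ over this step is therefore
$$\frac{\eta^2}c\Big(\frac{p^\top x'}{c_l}-\frac{p^\top\zeta}{c+c_l}\Big)\zeta+O(\eta^4). \tag{11}$$

**Step 3: make $p_i$ nonzero.** Suppose $p_i=0$. Choose $l\in I$ with $p_l\ne0$, and use the four tasks
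$$\eta e_l,\qquad\eta(e_l+e_i),\qquad\eta e_i,\qquad0 .$$
We compute the change in $h_i^\top Ap$, which starts at zero.

By (11), the coordinate $e_i^\top p$ changes by $\eta^2p_l/(cc_i)+O(\eta^4)$, with the leading term coming from the second task. This contributes $\eta^2p_l/(c\sqrt{c_i})$.

The change in $A$ contributes $\int(h_i^\top w)(g^\top p)\,ds$, where $h_i^\top w=e_i^\top\beta/\sqrt{c_i}+O(\eta^3)$. Only the third task matters at order $\eta^2$, and it gives $-\eta^2p_l/(c_l\sqrt{c_i})$.

At the end of the cycle $w=0$ and
$$h_i^\top Ap=\frac{\eta^2p_l}{\sqrt{c_i}}\Big(\frac1c-\frac1{c_l}\Big)+O(\eta^4).$$
This is nonzero for small $\eta$, since $c_l\ne c$. In the basis attached to the new state, we thus have $p_i\ne0$.

**Step 4: amplify $p_i$.** Use the two tasks $\eta e_i$ and $0$. Only the entries $h_i^\top Ae_i$ and $h_i^\top w$ move. The first stays positive, and the difference of their squares stays equal to $c_i$. So the network returns exactly to its starting state.

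In (9), only $p_i$ drives $\omega$, and only $p_i$ changes. The cycle therefore multiplies $p_i$ by a fixed number and preserves the other coordinates. By (11), that number is
$$1+\frac{\eta^2}c\Big(\frac1{c_i}-\frac2{c+c_i}\Big)+O(\eta^4)=1+\eta^2\frac{c-c_i}{c\,c_i(c+c_i)}+O(\eta^4).$$
It exceeds $1$ for small $\eta$. Repeating the cycle sufficiently often makes (10) negative. ∎

### D.2 Proof of Theorem 5.1

**Step 1: convergence to some $\mathcal B_I$.** The task distribution has a density on the unit ball of $U$, so thin slabs have uniformly small probability. The tasks are therefore $\alpha$-diverse for some $\alpha>0$. Lemma B.3, with $W$ the identity on $U^\perp$, gives
$$\sum_t\mathbb E\|Z_t\|^2\le K\alpha^{-5}\,\mathrm{tr}\,S_0 .$$
Hence $Z_t\to0$ almost surely. Also $S_t$ decreases to a limit $S_\infty$.

At any limit point of $M_t=(A_t,w_t)$ we have $Z=0$, so $AU\perp AU^\perp$. For $y\in U^\perp$,
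$$CAy=AGy-w\beta^\top y=AS_\infty y .$$
Thus $AU^\perp$ is invariant under $C$, and $C$ has the spectrum of $S_\infty$ there. Since the $c_i$ are distinct, there is one random set $I$ such that all limit points lie in $\mathcal B_I$. The eigenvalues of $S_\infty$ are the $c_i$ with $i\notin I$.

Fix a set $I\ne[k]$, and let $E$ be the event that it is the one that occurs. Let $j\le k$ be the least index outside $I$. Put $c=c_j$ and $p_t=PA_t^\top h_j$. We show that $\Pr[E]=0$.

**Step 2: the overlap never vanishes.** By assumption $p_0\ne0$, and $p_{t+1}=\mathcal T(M_t,v_{t+1})p_t$. If $p_t\ne0$, then by Lemma D.1 the right side is an analytic function of $v_{t+1}$ that is not identically zero. Its zero set is Lebesgue null. So almost surely $p_t\ne0$ for all $t$.

**Step 3: a constraint on $E$.** At a rest state, (4) and (8) give $H(c)a=ca$. Write $a=p+y$ with $y\in U^\perp$. The two block equations are
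$$P(H(c)-c)p+Z^\top y=0,\qquad Zp+(S-c)y=0 .$$
Together they imply $q_M(p)=y^\top(S-c)y$.

On $E$, the number $c$ is the largest eigenvalue of $S_\infty$, and it is simple. Since $S_t\succeq S_\infty$, the largest eigenvalue of $S_t$ is at least $c$. For large $t$, all its other eigenvalues stay a fixed distance below $c$. By the second block equation, the component of $y$ along their eigenvectors has norm $O(\|Z_t\|\|p_t\|)$. Hence, on $E$,
$$\frac{q_{M_t}(p_t)}{\|p_t\|^2}\ge-O(\|Z_t\|^2)\longrightarrow0. \tag{12}$$

**Step 4: the constraint is violated.** The set $I$ contains an index larger than $j$. So Lemma D.2 applies to every pair $(M,p)$ with $M\in\mathcal B_I$ and $\|p\|=1$, using tasks in the support of the task distribution. By Lemma D.1, its strict inequality survives small perturbations of $M$, of $p$ and of the finitely many tasks.

These pairs form a compact set, and $\mathcal T$ is linear. So there are $\eta>0$ and $L\in\mathbb N$ with the following property. If $M_t$ is within $\eta$ of $\mathcal B_I$ and $p_t\ne0$, then with conditional probability at least $\eta$,
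$$q_{M_{t'}}(p_{t'})<-\eta\|p_{t'}\|^2\qquad\text{for some }t'\in(t,t+L].$$
On $E$ the premise holds for all large $t$. Apply the conditional Borel–Cantelli lemma along the multiples of $L$. Almost surely on $E$, the displayed inequality holds for infinitely many $t'$. This contradicts (12), so $\Pr[E]=0$.

Therefore $I=[k]$ almost surely, which proves the second claim. At every limit point, $U$ is invariant under $G$, and $G|_U$ has the spectrum of $(C+ww^\top)|_{AU}$. Thus $G|_U\succeq c_k>c_{k+1}=\|S_\infty\|$. The first claim follows from continuity of the spectral projector. ∎

## E Sample Complexity Proofs

The predictor $\hat\beta=A^\top\hat w$ returned at test time is
$$\hat\beta=GX^\top(XGX^\top+n\lambda)^{-1}y .$$

### E.1 Proof of Theorem 4.1

The new task satisfies $\mathbb E\,vv^\top=(\varrho/k)P$, where $\varrho=1$ for the sphere and $\varrho=k/(k+2)\ge1/2$ for the ball. Let $u_i$ be orthonormal eigenvectors of $G$ in decreasing order of eigenvalue. The vectors $x_i=Xu_i$ are independent standard Gaussians in $\mathbb R^n$.

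By symmetry under sign changes of the $x_i$, we have $\mathbb E[\hat\beta\mid v]=\sum_ib_iu_iu_i^\top v$, where
$$b_i=\lambda_i(G)\,\mathbb E\,x_i^\top\Big(\sum_l\lambda_l(G)x_lx_l^\top+n\lambda\Big)^{-1}x_i .$$
Jensen's inequality gives
$$\mathbb E\|\hat\beta-v\|^2\ge\frac\varrho k\sum_i(1-b_i)^2\|Pu_i\|^2. \tag{13}$$

Fix $r\ge k$ and suppose $n\le(r-2)c_r/(3c_{\lfloor k/2\rfloor})$. In particular $n\le(r-2)/3$. In the definition of $b_i$, keep only the terms with $l\le r$ and $l\ne i$. Their sum dominates $c_r$ times a Wishart matrix that is independent of $x_i$ and has at least $r-1$ degrees of freedom. The inverse of that Wishart matrix has mean at most $I_n/(r-n-2)$.

For $i>\lfloor k/2\rfloor$, (3) gives $\lambda_i(G)\le c_{\lfloor k/2\rfloor}$. Hence
$$b_i\le\frac{c_{\lfloor k/2\rfloor}}{c_r}\cdot\frac n{r-n-2}\le\frac12 .$$
Since $\sum_{i>\lfloor k/2\rfloor}\|Pu_i\|^2\ge k/2$, the right side of (13) is at least $\varrho/8\ge1/16$. ∎

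The claim after Corollary 5.3 also follows from (13). The $b_i$ depend only on the spectrum and sum to at most $n$. For a uniformly random orientation, $\mathbb E\|Pu_i\|^2=k/d$. Now use $(1-b_i)^2\ge1-2b_i$.

### E.2 An upper bound for ridge regression

We use the following result of Koltchinskii and Lounici [2017]. Let $\hat F$ be the sample second-moment matrix of $n$ independent $\mathcal N(0,F)$ vectors, and let $r=\mathrm{tr}F/\|F\|$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\hat F-F\|\le K\|F\|\max\Big\{\sqrt{\tfrac rn},\ \tfrac rn,\ \sqrt{\tfrac xn},\ \tfrac xn\Big\}. \tag{14}$$

**Lemma E.1.** *Let $(A,w)$ be a rest state, let $1\le N\le d$ and $0<\lambda\le1$, and put $d_\lambda=1+\sum_i\min\{1,c_i/\lambda\}$. If $n\ge Kd_\lambda$, then for every task $v$,*
$$\mathbb E\|\hat\beta-v\|^2\le K\Big(\frac\lambda{c_N}+\mathrm{err}_N(A)+\frac{d_\lambda}n+\frac{e^{-n/K}}\lambda\Big).$$

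*Proof.* Put
$$\hat\Sigma=X^\top X/n,\qquad\Omega=\lambda G^{-1},\qquad F=(I+\Omega)^{-1},\qquad R=(\hat\Sigma+\Omega)^{-1}.$$
Then $\|F\|\le1$, and $\mathrm{tr}F\le d_\lambda$ by (3). By (14), with probability at least $1-e^{-n/K}$ we have $\|F^{1/2}(\hat\Sigma-I)F^{1/2}\|\le1/2$. On this event $R\preceq2F\preceq2I$.

Write $v=v'+v''$ with $v'=\Pi_Nv$, so that $\|v''\|^2\le\mathrm{err}_N(A)$. With $\xi=y-Xv$,
$$\hat\beta-v=-R\Omega v'-v''+R\hat\Sigma v''+\tfrac1nRX^\top\xi .$$
On the event above,
$$\|R\Omega v'\|^2\le2v'^\top\Omega v'\le\frac{2\lambda}{c_N},\qquad\|R\hat\Sigma v''\|^2\le2v''^\top\hat\Sigma v'',\qquad\mathbb E_\xi\big\|\tfrac1nRX^\top\xi\big\|^2\le\frac{\mathrm{tr}R}n\le\frac{2d_\lambda}n .$$
Taking expectations gives the first three terms.

Off the event, compare the ridge objective at $\hat w$ with its value at $0$. This gives $\|\hat\beta\|^2\le\|G\|\,\|\hat w\|^2\le2\|y\|^2/(n\lambda)$. The Cauchy–Schwarz inequality yields the last term. ∎

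In particular, suppose $\mathrm{err}_N(A)\le\epsilon/K$ and $\lambda\le\epsilon c_N/K$ for a sufficiently large $K$. Then
$$n_\epsilon(A)\le K\Big(\frac{d_\lambda}\epsilon+\log\frac1{\epsilon\lambda}\Big). \tag{15}$$

### E.3 Proofs of the corollaries

*Proof of Corollary 5.3.* Let $\ell=\lceil\log_2k\rceil$, $N=2^{\ell+1}-1$ and $c=2^{-\gamma\ell}\ge(2k)^{-\gamma}$.

Suppose first that $d>N$. Then $c_N=c$ has multiplicity $2^\ell\ge k$, and $\Delta\ge3c/4$. To bound $\sigma$, represent an orthonormal basis of $OU$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a $d\times k$ standard Gaussian matrix. Then $\sigma\ge\sigma_{\min}(\Gamma')/\|\Gamma\|_F$ for a fixed $k\times k$ submatrix $\Gamma'$.

The distance from each column of $\Gamma'$ to the span of the others is distributed as $|\mathcal N(0,1)|$. Also, $\sigma_{\min}(\Gamma')$ is at least the smallest of these distances divided by $\sqrt k$. Hence $\Pr[\sigma_{\min}(\Gamma')\le x]\le k^{3/2}x$. Together with Markov's inequality for $\|\Gamma\|_F^2$, this gives $\log(1/\sigma)\le K\log(d/\delta)$ with probability at least $1-\delta/2$.

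Apply Theorem 5.2 with failure probability $\delta/2$, noting that $\theta\ge\alpha^5(2k)^{-2\gamma}/K$. It gives $\mathrm{err}_N(A_T)\le\epsilon/K$ for all $T$ in the stated range.

If instead $d\le N$, replace $N$ by $d$. Then $\mathrm{err}_N=0$ and $c_N\ge c$.

In both cases, use (15) with $\lambda=\epsilon c/K$. Since $c_j\le(2/j)^\gamma$, we have $d_\lambda\le K\lambda^{-1/\gamma}\le K_\gamma k\epsilon^{-1/\gamma}$. The logarithmic term in (15) is at most $K_\gamma k/\epsilon$. ∎

*Proof of Corollary 7.1.* For the lower bounds, apply Theorem 4.1 with $r=d$ when $\gamma<1$ and with $r=k+1$ when $\gamma>1$.

For the upper bounds, the hypotheses of Theorem 5.1 hold almost surely. So for all large $T$ we may apply (15) with $N=k$ and $\lambda=\epsilon k^{-\gamma}/K$. We have
$$d_\lambda\le1+k+\lambda^{-1}\sum_{j=k+1}^dj^{-\gamma}.$$
With constants depending on $\gamma$ and $\epsilon$, this is $O(k^\gamma d^{1-\gamma})$ for $\gamma<1$ and $O(k)$ for $\gamma>1$. The logarithmic term in (15) is $O(\log k)$. ∎
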